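# An Optimal Multilevel Algorithm for Rounding Transport Plans That Are Nearly Feasible in Expectation

Claude

*Autonomous unpublished manuscript*

## Abstract

Some stochastic algorithms for the discrete optimal transport (OT) problem return a random matrix whose *mean* nearly has the prescribed marginals. We ask how many independent runs are needed to produce a plan that is always feasible and has nearly the same mean. Precisely, the $l_1$ distance between the two means must be at most $\kappa$ times the marginal violation of the input mean, plus $\epsilon$. For every fixed $\kappa\ge1$, we show that the optimal expected number of runs for marginals with $n$ atoms is

$$\Theta\big(n\,\epsilon^{-1-1/k}\big),\qquad\text{where } 2k-1\le\kappa<2k+1 .$$

Averaging $\Theta(n/\epsilon^2)$ runs is therefore optimal exactly when $\kappa<3$. The exponent falls to $3/2$ at $\kappa=3$, to $4/3$ at $\kappa=5$, and again at every odd integer. The upper bound comes from a multilevel reweighting algorithm (MLR) that applies to arbitrary linear constraints in any norm. We also show that a fixed budget of runs cannot beat averaging by more than a logarithmic factor.

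## 1 Introduction

Many approximation algorithms for the OT problem end with the rounding procedure of Altschuler, Niles-Weed and Rigollet [1]. It takes a nonnegative matrix $F$ with marginal violation

$$\operatorname{viol}(F)=\|F\mathbf 1_n-\alpha\|_1+\|F^\top\mathbf 1_n-\beta\|_1$$

and returns a plan with marginals $\alpha$ and $\beta$ at $l_1$ distance at most $2\operatorname{viol}(F)$ from $F$.

Xie, Luo and Huo [18] apply this procedure to the random output $\tilde X$ of their accelerated stochastic algorithm PDASGD. Their convergence theorem controls $\operatorname{viol}(\mathbb E\tilde X)$, which can be far smaller than $\mathbb E\operatorname{viol}(\tilde X)$. The companion algorithm in [10] uses the same criterion. To analyze the rounded plan $\hat X$, inequality (31) of [18] applies the deterministic bound to the means:

$$\|\mathbb E\hat X-\mathbb E\tilde X\|_1\le 2\operatorname{viol}(\mathbb E\tilde X).\tag{1}$$

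Rounding is nonlinear, and (1) fails for general random inputs (Example 1). This raises a question. If we may run the solver several times and round however we like, what does it cost to make (1) true up to an additive $\epsilon$?

We answer the question for every constant $\kappa\ge1$ in place of $2$. With the constant $2$, the cost is $\Theta(n/\epsilon^2)$ runs, and averaging before rounding is optimal. With the constant $3$, it is only $\Theta(n/\epsilon^{3/2})$. In general the exponent of $1/\epsilon$ is the step function $1+1/\lfloor(\kappa+1)/2\rfloor$. Our upper and lower bounds differ by a factor that depends only on $\kappa$.

These results treat the solver as a black box. They do not give a faster OT solver. Nor do they refute the complexity stated in [18], since a bound on $\mathbb E\operatorname{viol}(\tilde X)$ for PDASGD would make (1) unnecessary.

### 1.1 Related Work

We know of no earlier study of this question. The closest methods fall into three groups.

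(1) *Averaging and calibration.* Averaging $O(n/\epsilon^2)$ runs and then applying [1] is, to our knowledge, the best general guarantee previously available. In survey sampling, calibration [3] perturbs the weights of a sample, possibly within bounds, to match known totals. Each level of MLR solves a calibration problem. Calibration alone can change the mean substantially.

(2) *Multilevel debiasing.* Rhee and Glynn [17] and Blanchet and Glynn [2] remove bias by sampling one term of a telescoping sum. The latter compare a sample with its sub-blocks, as we do. Their estimators are signed and need not lie in the transport polytope. Jacob and Thiery [6] show that nonnegativity is a real obstruction to such constructions.

(3) *Bernoulli factories.* These algorithms [7] turn coins of unknown bias into bounded outputs with a prescribed mean. Our use of monotone approximations to keep the telescoping terms nonnegative comes from Nacu and Peres [12] and Łatuszyński et al. [8]. In one dimension, Huber [5] showed that the expected cost can be inversely proportional to the available slack. Niazadeh, Paes Leme and Schneider [13, 14] constructed factories for matching and flow polytopes. Paes Leme and Schneider [16] extended polytope factories to the boundary, and Paes Leme and Niazadeh [15] recently gave efficient implementations. These polytope factories have no bias, but they assume that the unknown mean lies exactly in the polytope.

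Table 1 summarizes the comparison.

**Table 1:** Rounding with bias at most $\kappa\operatorname{viol}(\mathbb E\tilde X)+\epsilon$. Constants in the lower bounds depend on $\kappa$.

| Result | Factor $\kappa$ | Number of runs |
|---|---|---|
| Averaging, then [1] | $1$ | $O(n/\epsilon^2)$ |
| MLR (this paper) | $2k-1$ | $O(k^2n/\epsilon^{1+1/k})$ in expectation |
| Lower bound (this paper) | less than $2k+1$ | $\Omega(n/\epsilon^{1+1/k})$ in expectation |
| Lower bound for a fixed budget (this paper) | any constant | $\Omega(n/(\epsilon^2\ln(1/\epsilon)))$ |

### 1.2 Notations and Definitions

The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ of a matrix are entrywise. We write $\Delta$ for the set of nonnegative $n\times n$ matrices whose entries sum to one. The dual of a norm $\|\cdot\|$ is $\|\cdot\|_*$. For an event $G$, we write $1[G]$ for its indicator and $\mathbb E[Z;G]$ for $\mathbb E[Z\,1[G]]$. *Copies* of a random variable are always independent and have the same law as that variable.

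### 1.3 Organization

Section 2 defines the rounding problem. Section 3 presents MLR for general linear constraints, and Section 4 applies it to transport plans. Section 5 gives the matching lower bounds, and Section 6 lists open questions. The proofs are in the appendices.

## 2 Problem Formulation

### 2.1 Rounding a Random Matrix

For probability vectors $\alpha,\beta\in\mathbb R^n_+$, the transport polytope is

$$\mathcal U(\alpha,\beta)=\{X\in\mathbb R_+^{n\times n}:X\mathbf 1_n=\alpha,\ X^\top\mathbf 1_n=\beta\}.$$

We denote the procedure of [1] by $\operatorname{Round}$. It first scales each row whose sum exceeds $\alpha_i$ down to sum $\alpha_i$, and then does the same for the columns. The remaining row and column deficits $\mathrm{err}_r,\mathrm{err}_c$ are nonnegative and have equal sums. If they are nonzero, the procedure adds $\mathrm{err}_r\mathrm{err}_c^\top/\|\mathrm{err}_r\|_1$. The result lies in $\mathcal U(\alpha,\beta)$.

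**Example 1.** Let $n=3$ and let both marginals be uniform. Each row $i$ of $\tilde X$ independently puts its mass $1/3$ in column $i$ or column $i+1$ (mod 3), with equal probabilities. Then $\operatorname{viol}(\mathbb E\tilde X)=0$ and $\mathbb E\tilde X_{21}=0$. With probability $1/8$, the rows choose columns $2,2,3$, and $\operatorname{Round}$ puts mass $1/6$ in entry $(2,1)$. Hence (1) fails.

### 2.2 $(\kappa,\epsilon)$-rounding

A *rounding scheme* knows $\alpha$ and $\beta$. It requests copies of a random matrix $\tilde X\in\Delta$ of unknown law, and may use its own randomness. It stops almost surely and returns $\hat X\in\mathcal U(\alpha,\beta)$.

**Definition 1.** A scheme is a *$(\kappa,\epsilon)$-rounding* if, for every law of $\tilde X$,

$$\|\mathbb E\hat X-\mathbb E\tilde X\|_1\le\kappa\operatorname{viol}(\mathbb E\tilde X)+\epsilon.\tag{2}$$

Its *cost* is the supremum, over these laws, of the expected number of copies requested. We write $N(n,\kappa,\epsilon)$ for the supremum over $\alpha,\beta$ of the infimal cost of a $(\kappa,\epsilon)$-rounding.

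We call the left side of (2) the *bias*. It equals the largest change in expected transport cost over all cost matrices $C$ with $\|C\|_\infty\le1$.

**Remark 1.** Only $\kappa\ge1$ is of interest, because a matrix $F$ with correct row sums is at distance at least $\operatorname{viol}(F)$ from every feasible plan. The difficulty comes entirely from nonnegativity. Without it, the affine map

$$F\mapsto F+(\alpha-F\mathbf 1_n)\beta^\top+\alpha(\beta-F^\top\mathbf 1_n)^\top$$

would achieve $\kappa=1$ and $\epsilon=0$ with one copy.

## 3 The Algorithm: MLR

We first solve a more general problem. The aim is to make the expected violation comparable to the violation of the expectation, while leaving the expectation unchanged.

### 3.1 General Linear Constraints

Let $A\in\mathbb R^{d\times q}$ and $b\in\mathbb R^d$, and let $\|\cdot\|$ be any norm on $\mathbb R^d$.

**Assumption 1.** The random vector $\tilde x\in\mathbb R^q$ is integrable, and $\|A\tilde x-b\|\le1$ almost surely.

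The output will be a convex combination of copies of $\tilde x$. It therefore satisfies every convex constraint that $\tilde x$ always satisfies.

### 3.2 Our Algorithm

Fix an integer $k\ge1$ and $\epsilon\in(0,1]$. Set

$$M=\lceil 64k(d+1)/\epsilon\rceil,\qquad R=\max\{3,\lceil\epsilon^{-1/k}\rceil\},\qquad K_\ell=MR^\ell .$$

Put $r_\ell=R^{-\ell}$ for $0\le\ell<k$, and $r_k=0$. The numbers $p_\ell=r_{\ell-1}-r_\ell$, for $1\le\ell\le k$, are positive and sum to one.

For $1\le\ell\le k$, the *level-$\ell$ weights* of points $x_1,\dots,x_{K_\ell}$ are the solution of

$$\min_{\lambda}\ \Big\|\frac1{K_\ell}\sum_i\lambda_i(Ax_i-b)\Big\|\quad\text{s.t.}\quad 1-\tfrac32r_\ell\le\lambda_i\le1-\tfrac12r_\ell,\quad \frac1{K_\ell}\sum_i\lambda_i=1-r_\ell .\tag{3}$$

Ties are broken by a fixed measurable rule. The level-$k$ weights all equal one, and we define the level-$0$ weights to be zero. For the $l_1$ norm, (3) is a linear program.

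---

**Algorithm 1** MLR

1. **Input:** $A$, $b$, $k$, $\epsilon$, and access to copies of $\tilde x$.
2. Choose $\ell\in\{1,\dots,k\}$ with probability $p_\ell$.
3. Draw copies $x_1,\dots,x_{K_\ell}$ and compute their level-$\ell$ weights $\lambda_i$.
4. Split the copies into $R$ consecutive blocks of size $K_{\ell-1}$. In each block, compute the level-$(\ell-1)$ weights $\lambda_i'$.
5. **Output:** $\displaystyle\bar x=\frac1{p_\ell K_\ell}\sum_i(\lambda_i-\lambda_i')x_i$.

---

A low level has few copies and wide intervals for the weights, and it uses this freedom to cancel sampling noise. A high level needs many copies but is rarely chosen. The intervals of successive levels are ordered, which keeps the coefficients in Step 5 nonnegative.

### 3.3 Error and Complexity Analysis

**Theorem 1.** *Under Assumption 1, the output of Algorithm 1 is a convex combination of the copies drawn, and*

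$$\mathbb E\bar x=\mathbb E\tilde x,\qquad \mathbb E\|A\bar x-b\|\le(2k-1)\|A\,\mathbb E\tilde x-b\|+\epsilon .$$

*The expected number of copies is at most $195\,k^2(d+1)\,\epsilon^{-1-1/k}$.*

The main estimate is that changing $K$ equal weights by a relative amount $\rho$ can bring the sampling error down to $O(d/(\rho K))$. The factor $2k-1$ counts the appearances of the levels in Step 5: level $k$ appears once, and each of the levels $1,\dots,k-1$ appears twice.

## 4 Apply MLR to Round Transport Plans

For OT, let $A$ map a matrix to its row and column sums, and let $b=(\alpha^\top,\beta^\top)^\top$, so that $d=2n$. Since $\operatorname{viol}\le4$ on $\Delta$, Assumption 1 holds for the norm $\frac14\|\cdot\|_1$.

---

**Algorithm 2** Rounding by MLR

1. **Input:** $\alpha$, $\beta$, $k$, $\epsilon$, and access to copies of $\tilde X$.
2. Run Algorithm 1 with the norm $\frac14\|\cdot\|_1$ and accuracy $\epsilon/4$. Call the result $\bar X$.
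3. **Output:** $\hat X=\operatorname{Round}(\bar X)$.

---

**Theorem 2.** *For all marginals, all integers $k\ge1$ and all $\epsilon\in(0,1]$, Algorithm 2 is a $(2k-1,\epsilon)$-rounding of cost $O(k^2n\,\epsilon^{-1-1/k})$. The implied constant is absolute.*

**Remark 2.** The algorithm does not need to know $\operatorname{viol}(\mathbb E\tilde X)$, and its cost does not depend on how small the entries of $\alpha$, $\beta$ or $\mathbb E\tilde X$ are. For $\epsilon\le1/2$, the choice $k=\lceil\ln(1/\epsilon)\rceil$ gives $\kappa=O(\ln(1/\epsilon))$ at cost $O(n\epsilon^{-1}\ln^2(1/\epsilon))$.

## 5 MLR Attains the Optimal Complexity

The factor $2k-1$ arises from triangle inequalities, yet it cannot be improved.

**Theorem 3.** *Fix an integer $k\ge1$ and $1\le\kappa<2k+1$. There are $c,\epsilon_0,n_0>0$, depending only on $k$ and $\kappa$, with the following property. For all $n\ge n_0$ and $0<\epsilon\le\epsilon_0$, there are marginals for which:*

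*(i) every $(\kappa,\epsilon)$-rounding has cost at least $c\,n\,\epsilon^{-1-1/k}$;*

*(ii) the cost is at least $c\,\epsilon^{-1-1/k}$ even if only inputs with $\tilde X\mathbf 1_n=\alpha$ almost surely are allowed.*

Part (ii) concerns semi-dual methods such as PDASGD, whose outputs have exact row sums [18, Proposition 1]. This property alone does not improve the exponent of $\epsilon$.

Theorems 2 and 3 together give the main result.

**Corollary 1.** *Fix $\kappa\ge1$ and let $k=\lfloor(\kappa+1)/2\rfloor$. For all sufficiently large $n$ and sufficiently small $\epsilon$,*

$$N(n,\kappa,\epsilon)=\Theta\big(n\,\epsilon^{-1-1/k}\big).$$

*The thresholds and the implied constants depend only on $\kappa$.*

The idea of the lower bound is as follows. The input mean sends a small flow from the root of a tree to a hidden leaf, and the output must reproduce this flow on average. Capacities grow with depth. Shallow edges have little capacity, so their flow must be spread over many executions of the scheme. Flow on deep edges is hard to detect, so it can be located in only a few executions. Consequently, different depths must be served by different executions. The supply at the root costs one unit of bias, and each of the $k$ depths costs two more.

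Finally, the random number of copies is essential to the savings.

**Proposition 1.** *Fix $\kappa\ge1$. For all sufficiently large $n$ and sufficiently small $\epsilon$, there are marginals for which any $(\kappa,\epsilon)$-rounding that never requests more than $N$ copies has*

$$N=\Omega\Big(\frac{n}{\epsilon^2\ln(1/\epsilon)}\Big).$$

*The thresholds and the implied constant depend only on $\kappa$.*

## 6 Discussions

Corollary 1 determines the cost of rounding in expectation for every constant factor and worst-case marginals. Three questions remain open. The hard instances use column masses of very different sizes, so uniform marginals might admit a better trade-off. For inputs with exact row sums, we have found the exponent of $\epsilon$ but not the dependence on $n$. Lastly, at cost $n\epsilon^{-1}\operatorname{polylog}(1/\epsilon)$ the best factor $\kappa$ is unbounded by Theorem 3 and is $O(\ln(1/\epsilon))$ by Remark 2. We do not know its exact growth.

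## A Proof of Theorem 1

### A.1 A Lemma

The proof of the following lemma uses an offset Rademacher complexity, in the manner of Liang, Rakhlin and Sridharan [9].

**Lemma 1.** *Let $a_1,\dots,a_K$ be copies of a random vector $a\in\mathbb R^d$ with $\|a\|\le1$. For $0<\rho\le1$, let $\mathcal Z=\{z\in[-\rho,\rho]^K:\sum_iz_i=0\}$. Then*

$$\mathbb E\Big\|\frac1K\sum_ia_i-\mathbb Ea\Big\|\le\sqrt{\frac{d+1}K},\tag{4}$$

$$\mathbb E\min_{z\in\mathcal Z}\Big\|\frac1K\sum_i(1+z_i)a_i-\mathbb Ea\Big\|\le\frac{8(d+1)}{\rho K}.\tag{5}$$

*Proof.* Write $Ph=\mathbb Eh(a)$ and $P_Kh=\frac1K\sum_ih(a_i)$. The affine functions form a subspace of $L^2(P)$ of dimension $d'\le d+1$. Let $h_1,\dots,h_{d'}$ be an orthonormal basis of it.

If $\|y\|_*\le1$, then $\langle y,\cdot\rangle$ has $L^2(P)$ norm at most one. By the Cauchy–Schwarz inequality, the square of the norm in (4) is at most $\sum_j((P_K-P)h_j)^2$. This sum has expectation at most $d'/K$, which proves (4).

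By the minimax theorem, the minimum in (5) equals

$$\max_{\|y\|_*\le1}\ \min_{z\in\mathcal Z}\Big\langle y,\frac1K\sum_i(1+z_i)a_i-\mathbb Ea\Big\rangle .$$

Fix $y$. Let $c\in[-1,1]$ be a median of the numbers $\langle y,a_i\rangle$, and put $h=\langle y,\cdot\rangle-c$. Choose $z_i=-\rho\operatorname{sign}h(a_i)$ when $h(a_i)\ne0$. At most $K/2$ of the numbers lie strictly on either side of $c$, so the remaining $z_i$ can be chosen to make $z\in\mathcal Z$. With $\varphi(t)=t-\rho|t|$, the inner product becomes

$$(P_K-P)h-\rho P_K|h|=(P_K-P)\varphi(h)-\rho P|h|\le(P_K-P)\varphi(h)-\frac\rho2Ph^2,$$

where we used $|h|\le2$.

Let $\mathcal H=\{\langle y,\cdot\rangle-c:\|y\|_*\le1,\ |c|\le1\}$, and let $\xi_i$ be independent uniform signs. Symmetrize with a second sample, and split the deterministic term $\frac\rho2Ph^2$ equally between the two samples. The left side of (5) is then at most

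$$2\,\mathbb E\sup_{h\in\mathcal H}\Big[\frac1K\sum_i\xi_i\varphi(h(a_i))-\frac\rho4Ph^2\Big]\le2\,\mathbb E\sup_{h\in\mathcal H}\Big[\frac2K\sum_i\xi_ih(a_i)-\frac\rho4Ph^2\Big].\tag{6}$$

Inequality (6) is the contraction principle with an offset [11]. To verify it, condition on everything except one sign $\xi_i$, and let $\Gamma(h)$ collect the other terms. Twice the conditional expectation of the supremum is

$$\sup_{h,h'}\Big[\Gamma(h)+\Gamma(h')+\frac{\varphi(h(a_i))-\varphi(h'(a_i))}K\Big]\le\sup_{h,h'}\Big[\Gamma(h)+\Gamma(h')+\frac{2h(a_i)-2h'(a_i)}K\Big].$$

The inequality holds because $\varphi$ is $2$-Lipschitz and $h,h'$ can be exchanged. Applying it for each $i$ gives (6).

Finally, write $h=\sum_j\nu_jh_j$ and $W_j=\frac1K\sum_i\xi_ih_j(a_i)$. The last supremum in (6) is at most

$$\sup_\nu\Big[2\langle\nu,W\rangle-\frac\rho4\|\nu\|_2^2\Big]=\frac4\rho\|W\|_2^2 .$$

Since $\mathbb E\|W\|_2^2=d'/K$, this proves (5). □

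### A.2 Proof of Theorem 1

*Proof.* We first check the coefficients. Since $r_\ell\le r_{\ell-1}/3$,

$$\lambda_i\ge1-\tfrac32r_\ell\ge1-\tfrac12r_{\ell-1}\ge\lambda_i' .$$

The average of $\lambda_i-\lambda_i'$ is $r_{\ell-1}-r_\ell=p_\ell$. Hence $\bar x$ is a convex combination.

For $K_\ell$ copies with level-$\ell$ weights $\lambda_i$, define

$$Z_\ell=\frac1{K_\ell}\sum_i\lambda_ix_i,\qquad S_\ell=\frac1{K_\ell}\sum_i\lambda_i(Ax_i-b).$$

Given that level $\ell$ is chosen, $p_\ell\bar x$ equals $Z_\ell$ minus the average of $R$ variables, each distributed as $Z_{\ell-1}$. Since $Z_0=0$ and $Z_k$ is a plain average,

$$\mathbb E\bar x=\sum_{\ell=1}^k(\mathbb EZ_\ell-\mathbb EZ_{\ell-1})=\mathbb EZ_k=\mathbb E\tilde x .$$

The vector $p_\ell(A\bar x-b)$ has the same description with $S$ in place of $Z$. Therefore

$$\mathbb E\|A\bar x-b\|\le\sum_{\ell=1}^k\big(\mathbb E\|S_\ell\|+\mathbb E\|S_{\ell-1}\|\big)=\mathbb E\|S_k\|+2\sum_{\ell=1}^{k-1}\mathbb E\|S_\ell\|.\tag{7}$$

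Put $a=A\tilde x-b$ and $\delta=\|\mathbb Ea\|$. For $1\le\ell<k$, take $K=K_\ell$ and $\rho=r_\ell/2$ in Lemma 1. For every $z\in\mathcal Z$, the weights $(1-r_\ell)(1+z_i)$ are feasible in (3). Since $r_\ell K_\ell=M$, inequality (5) gives

$$\mathbb E\|S_\ell\|\le\delta+\frac{16(d+1)}{M}\le\delta+\frac{\epsilon}{4k}.$$

Also $K_k\ge64(d+1)/\epsilon^2$, so (4) gives $\mathbb E\|S_k\|\le\delta+\epsilon/8$. By (7), $\mathbb E\|A\bar x-b\|\le(2k-1)\delta+\epsilon$.

The expected number of copies is $\sum_\ell p_\ell K_\ell\le\sum_\ell r_{\ell-1}K_\ell=kMR$. The stated bound follows from $M\le65k(d+1)/\epsilon$ and $R\le3\epsilon^{-1/k}$. □

## B Proof of Theorem 2

*Proof.* On $\Delta$, the constant $2$ of [1] can be replaced by $1$. Indeed, let $F\in\Delta$. Scaling the rows removes mass $\frac12\|F\mathbf 1_n-\alpha\|_1$. This only lowers the column sums, so scaling the columns removes at most $\frac12\|F^\top\mathbf 1_n-\beta\|_1$. The last step adds a nonnegative matrix whose mass equals the total removed. Thus $\|\operatorname{Round}(F)-F\|_1\le\operatorname{viol}(F)$.

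By Theorem 1, $\bar X\in\Delta$ and $\mathbb E\bar X=\mathbb E\tilde X$. Hence

$$\|\mathbb E\hat X-\mathbb E\tilde X\|_1\le\mathbb E\|\hat X-\bar X\|_1\le\mathbb E\operatorname{viol}(\bar X)\le(2k-1)\operatorname{viol}(\mathbb E\tilde X)+\epsilon .$$

The cost is at most $195k^2(2n+1)(4/\epsilon)^{1+1/k}$. □

## C Proof of Theorem 3

### C.1 The Hard Instances

The construction has integer parameters $k\ge1$, $B\ge2$, $L\ge1$ and a real parameter $\gamma>0$. None of them will depend on $n$ or $\epsilon$.

**The forest.** Take the complete $B$-ary tree of depth $k$, and call its vertices *nodes*. Replace the edge above each non-root node $v$ by a path $\pi_v$ with $L$ edges. The *depth* of a node always refers to the original tree. Let $s$ be the number of vertices after this subdivision.

For $n\ge4s$, take $m=2\lfloor n/(4s)\rfloor\ge n/(4s)$ disjoint subdivided trees. Give half of them the sign $\sigma=1$ and the others the sign $\sigma=-1$. In Appendices C and D we set

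$$\bar\alpha=\frac1{ms},\qquad\tau=\frac{\epsilon}{\gamma m},\qquad R=\Big(\frac{\gamma}{(B+2)s\epsilon}\Big)^{1/k}.\tag{8}$$

Then $\tau R^k=\bar\alpha/(B+2)$. We assume that $\epsilon$ is small enough that $R\ge2$. If $v$ has depth $j$, each edge $e$ of $\pi_v$ gets capacity $w_e=\tau R^j$.

**The marginals.** There is one row for each vertex $u$. There is one column for each vertex $u$ and one for each edge $e$. Put

$$\alpha_u=\bar\alpha,\qquad\beta_e=2w_e,\qquad\beta_u=\bar\alpha-\sum_{e\ni u}w_e-\sigma\tau\,1[u\text{ is a root}].$$

Degrees are at most $B+1$, so $\beta\ge0$. The signs cancel, so both vectors sum to one. At most $2ms\le n$ rows or columns are used, and the others get mass zero.

**The inputs.** Let $\theta$ specify one leaf in each tree. Call an edge *active* if it lies between a root and the specified leaf. For an edge $e$ with upper endpoint $u$ and lower endpoint $u'$, set

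$$X^\theta_{u,e}=w_e+\sigma\tau\,1[e\text{ active}],\qquad X^\theta_{u',e}=w_e-\sigma\tau\,1[e\text{ active}].$$

For each vertex $u$, set

$$X^\theta_{u,u}=\beta_u+\sigma\tau\,1[u\text{ is a specified leaf}].$$

We call these entries *allowed*, and set all other entries to zero. The matrix $X^\theta$ is nonnegative and has row sums $\alpha$. Its column sums are wrong only at the specified leaves, so $\operatorname{viol}(X^\theta)=m\tau$.

For part (i), $\tilde X$ has a single entry equal to one, whose position is drawn from $X^\theta$. Thus $\mathbb E\tilde X=X^\theta$.

### C.2 Two Lemmas

Fix a $(\kappa,\epsilon)$-rounding of finite cost at most $N$, and let $\kappa'=\kappa+\gamma$. Write $\mathbb E_\theta$ for expectation on input $\theta$. By (2) and (8),

$$\|\mathbb E_\theta\hat X-X^\theta\|_1\le\kappa'm\tau\quad\text{for all }\theta.\tag{9}$$

We read a flow from the output. For an edge $e$ with upper endpoint $u$ and lower endpoint $u'$, let

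$$t_e=\frac{\sigma(\hat X_{u,e}-\hat X_{u',e})}{2\tau}.$$

Let $f_v$ be the average of $t_e$ over $\pi_v$, and put $f_v=1$ for a root. Since $\beta_e=2w_e$,

$$|f_v|\le R^j\quad\text{for every node }v\text{ of depth }j.\tag{10}$$

Let $g_u$ be the flow entering $u$ from above minus the total flow leaving $u$ downward. The flow entering a root is taken to be $1$.

Now draw $\theta$ uniformly, and independently select one of the $m$ trees uniformly. The symbols $\mathbb E$ and $\mathbb P$ include these choices. In the selected tree, let $v_0,\dots,v_k$ be the nodes from the root to the specified leaf, and let $D=\sum_u|g_u|$, summed over the vertices of that tree.

**Lemma 2.** *For every node $v$ of the selected tree,*

$$D\ge2f_v-1,\qquad D\ge\sum_{v'\text{ child of }v}|f_{v'}|.\tag{11}$$

*Moreover,*

$$\mathbb ED\le\kappa',\qquad\sum_{j=1}^k(1-\mathbb Ef_{v_j})\le\frac{\kappa'}{2L}.\tag{12}$$

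*Proof.* The numbers $g_u$ sum to $1$ over the tree, and to $t_e$ over the vertices below $e$. Thus $D\ge1$ and $D\ge|t_e|+|1-t_e|\ge2t_e-1$. Averaging over $\pi_v$ gives the first part of (11). For the second part, take the $i$th edge of $\pi_{v'}$ for each child $v'$. The vertex sets below these edges are disjoint, so their values $|t_e|$ sum to at most $D$. Average over $i$.

Let $o$ be the mass of $\hat X$ outside the allowed entries. Let $o^r_u$, $o^c_u$ and $o^c_e$ be the parts of this mass in row $u$, column $u$ and column $e$. The column constraints give

$$\hat X_{u,u}=\beta_u-o^c_u,\qquad\hat X_{u,e}=w_e-\tfrac12o^c_e\pm\sigma\tau t_e,$$

with the plus sign at the upper endpoint of $e$. Substituting into the constraint for row $u$ yields

$$\sigma\tau g_u=o^r_u-o^c_u-\frac12\sum_{e\ni u}o^c_e .$$

Summing over the whole forest gives $\tau\sum_u|g_u|\le2o$.

Both $\mathbb E_\theta\hat X$ and $X^\theta$ have mass one, and $X^\theta$ vanishes outside the allowed entries. Their distance is therefore at least $2\mathbb E_\theta o$. With (9), this proves $\mathbb ED\le\kappa'$.

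The same distance is at least $2\tau\sum_{e\text{ active}}(1-\mathbb E_\theta t_e)$, as one sees from the two allowed entries in each active column. Divide by $2\tau mL$, apply (9), and average over $\theta$. This gives the second part of (12). □

We next measure how deep the scheme's information reaches. Let $T$ be the number of copies requested. For two leaves $\ell,\ell'$ of the selected tree, let $\Lambda_{\ell,\ell'}$ be the log-likelihood ratio of these $T$ copies when the specified leaf is $\ell$ rather than $\ell'$. It involves only entries of the selected tree, so it does not depend on the leaves specified elsewhere.

Define $J$ to be the largest $j\in\{1,\dots,k\}$ such that $\Lambda_{\ell,\ell'}>1$ for some leaves with a common ancestor at depth $j-1$. Put $J=0$ if there is no such $j$. For a given selected tree, $J$ is a function of the observed copies.

**Lemma 3.** *Let $\eta_j=12s\tau R^{-j}$. For $1\le j\le k$,*

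$$\mathbb P(J\ge j)\le6s^2N\eta_j,\qquad\mathbb E\big[|f_{v_j}|;J<j\big]\le\frac{3\kappa'}B.\tag{13}$$

*Proof.* Condition on $\theta$ and on the selected tree. Fix leaves $\ell,\ell'$ with a common ancestor at depth $j-1$. Let $X,X'$ be the matrices obtained by specifying these leaves in the selected tree.

They differ in fewer than $3s$ entries. Each such entry $\omega$ takes only two values as $\theta$ varies. These are $x_\omega$ and $x_\omega+\tau$, where

$$x_\omega\ge\tau R^j-\tau\ge\tau R^j/2\ge\tau .$$

Hence $\psi_\omega=\ln(X_\omega/X'_\omega)$ satisfies

$$|\psi_\omega|\le\frac{\tau}{x_\omega}\le2R^{-j},\qquad\sum_\omega\frac{\tau^2}{x_\omega}\le\frac{\eta_j}2.\tag{14}$$

The variable $\Lambda_{\ell,\ell'}$ is a sum of independent identically distributed increments, stopped at time $T$. Their mean is

$$\mu=\sum_\omega X^\theta_\omega\psi_\omega=\mathrm{KL}(X\|X')+\sum_\omega(X^\theta_\omega-X_\omega)\psi_\omega .$$

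The divergence lies between $0$ and $\sum_\omega(X_\omega-X'_\omega)^2/X'_\omega$. By (14), each of the two terms is at most $\eta_j/2$ in absolute value. Since $X^\theta_\omega\le2x_\omega$, we obtain

$$|\mu|\le\eta_j,\qquad\sum_\omega X^\theta_\omega\psi_\omega^2\le\eta_j.\tag{15}$$

Wald's second identity gives $\mathbb E_\theta(\Lambda_{\ell,\ell'}-T\mu)^2\le N\eta_j$. By Markov's and Chebyshev's inequalities,

$$\mathbb P_\theta(\Lambda_{\ell,\ell'}>1)\le\mathbb P_\theta\big(T|\mu|>\tfrac12\big)+\mathbb P_\theta\big(\Lambda_{\ell,\ell'}-T\mu>\tfrac12\big)\le6N\eta_j .$$

A union bound over at most $s^2$ ordered pairs proves the first part of (13).

For the second part, obtain $\theta'$ from $\theta$ by independently redrawing the leaf of the selected tree, uniformly among the leaves below $v_{j-1}$. Consider the law of the stopped execution, including the scheme's own randomness. On the event $\{J<j\}$, its density under $\theta$ relative to $\theta'$ is at most $\exp(1)<3$. Therefore

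$$\mathbb E_\theta\big[|f_{v_j}|;J<j\big]\le3\,\mathbb E_{\theta'}|f_{v_j}| .$$

Given $\theta'$ and the selected tree, $v_j$ is a uniform child of $v_{j-1}$. Also, $\theta'$ has the same law as $\theta$. By (11) and (12), the average of the right side is at most $3\mathbb ED/B\le3\kappa'/B$. □

### C.3 Proof of Theorem 3

*Proof.* Choose

$$\gamma=\frac{2k+1-\kappa}4,\qquad L=\lceil\kappa'/\gamma\rceil,\qquad B=\lceil6k\kappa'/\gamma\rceil,$$

and put $\zeta=72s^3N\tau/R$. For $0\le j<k$, (10) and (13) give

$$\mathbb E\big[|f_{v_j}|;J>j\big]\le R^j\cdot6s^2N\eta_{j+1}=\zeta .$$

Combining this with $f_{v_0}=1$, (12) and (13), we obtain

$$\mathbb Ef_{v_J}=\sum_{j=0}^k\Big(\mathbb Ef_{v_j}-\mathbb E[f_{v_j};J>j]-\mathbb E[f_{v_j};J<j]\Big)\ge k+1-\frac{\kappa'}{2L}-k\zeta-\frac{3k\kappa'}B .$$

By (11), $D\ge2f_{v_J}-1$ in every execution. Hence

$$\kappa+\gamma\ge\mathbb ED\ge2k+1-\frac{\kappa'}L-2k\zeta-\frac{6k\kappa'}B\ge2k+1-2\gamma-2k\zeta .$$

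Since $2k+1-\kappa=4\gamma$, it follows that $2k\zeta\ge\gamma$. By (8), this means

$$N\ge\frac{\gamma R}{144ks^3\tau}=\frac{\gamma^2}{144ks^3}\Big(\frac{\gamma}{(B+2)s}\Big)^{1/k}m\,\epsilon^{-1-1/k}.\tag{16}$$

As $m\ge n/(4s)$, part (i) follows.

For part (ii), let each row $u$ of $\tilde X$ independently put its mass $\bar\alpha$ in one column, drawn from $X^\theta_{u,\cdot}/\bar\alpha$. The row sums are always $\alpha$ and the mean is still $X^\theta$, so Lemma 2 is unchanged.

The log-likelihood ratio of one copy is now a sum of independent terms, one for each row. Its mean is $\mu/\bar\alpha$, and its variance is at most $\sum_\omega X^\theta_\omega\psi_\omega^2/\bar\alpha$. Thus Lemma 3 holds with $ms\,\eta_j$ in place of $\eta_j$. The same argument gives (16) with its right side divided by $ms$, which proves part (ii). □

## D Proof of Proposition 1

*Proof.* Use the single-entry inputs of Appendix C.1 with

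$$k=1,\qquad\gamma=1,\qquad L=\lceil2\kappa'\rceil,\qquad B=\lceil12\kappa'\rceil .$$

Lemmas 2 and 3 hold for any $\kappa$. They give $\mathbb Ef_{v_1}\ge3/4$ and $\mathbb E[|f_{v_1}|;J=0]\le1/4$. By (10),

$$\mathbb P(J=1)\ge\frac1{2R}.$$

We use Freedman's inequality [4] in the following form. Suppose that a martingale starts at zero, has increments at most $h$, and has total conditional variance at most $V$. Then it reaches $t>0$ with probability at most $\exp(-t^2/(2V+2ht/3))$.

Put $V=N\eta_1$, and suppose first that $V\le1/2$. Since $T\le N$, (15) shows that $\Lambda_{\ell,\ell'}>1$ forces the centered sum of the increments to reach $1/2$ within $N$ steps. By (14), the centered increments are at most $4/R$. A union bound over pairs of leaves gives

$$\frac1{2R}\le s^2\exp\Big(-\frac1{8V+6/R}\Big),\qquad\text{so}\qquad8V+\frac6R\ge\frac1{\ln(2s^2R)} .$$

Thus $V=\Omega(1/\ln R)$ for large $R$. This also holds trivially if $V>1/2$. By (8), $R=\Theta(1/\epsilon)$ and $\eta_1=12s\tau/R=\Theta(\epsilon^2/n)$. The claim follows from $N=V/\eta_1$. □
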